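\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lip}{lip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf METRIC $q$-SUBREGULARITY OF THE SUBDIFFERENTIAL\\ AND GROWTH: A SHORT BARRIER PROOF}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract.} This note gives a short proof of the theorem of Mordukhovich and Ouyang that characterizes metric subregularity of any order $q>0$ for the basic subdifferential by a growth condition. The hard implication is obtained by comparing the function with one explicit barrier through a single application of Ekeland's principle. No iteration of constants, sequence of test points, or change of metric is involved. The argument also reaches the endpoint value of the growth constant, on a ball of explicit radius.}

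\section{Introduction}

This note concerns the link between two local properties of a lower semicontinuous (l.s.c.) function $f$ at a stationary point $\ox$. Let $d(x)$ be the distance from $x$ to the stationary set $(\partial f)^{-1}(0)$, and let $q,c>0$. The first property is {\em metric $q$-subregularity} of the subdifferential,
\begin{equation}\label{sub}
\|x^*\|\ge c\,d(x)^{1/q}\quad\mbox{for all }x\mbox{ near }\ox\mbox{ and all }x^*\in\partial f(x),
\end{equation}
and the second is {\em growth} of $f(x)-f(\ox)$ at the rate $d(x)^{1+1/q}$. Mordukhovich and Ouyang \cite[Theorem~3.4]{mo} proved that in Asplund spaces \eqref{sub} yields such growth with any constant below $cq/(1+q)$. They do not require $\ox$ to be a local minimizer, but only that $f$ obey a lower estimate with a suitably bounded negative coefficient. They also proved a converse in Banach spaces under a weak substitute for convexity.

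For $q=1$ this line of research goes back to Arag\'on Artacho and Geoffroy \cite{ag1,ag2}, and the theorem is due to Drusvyatskiy, Mordukhovich and Nghia \cite[Theorem~3.1]{dmn}. The proofs in \cite{dmn,mo} run two infinite inductions, each driven by Ekeland's principle: the first makes the growth constant positive, and the second pushes it toward its limit. Drusvyatskiy and Ioffe \cite[Theorems~4.3 and 4.5]{di} shortened the argument for $q=1$ at local minimizers. They obtain half of the constant and recover the rest by a perturbation lemma and one induction. A different route to sharp estimates at minimizers is the change-of-metric method of Corvellec and Motreanu \cite{cm} and Az\'e and Corvellec \cite{ac}, which reduces a nonlinear error bound to a linear one in an auxiliary metric. Related results for H\"older and more general rates are in \cite{zn,lmz}, and attainment of the limiting constant for $q=1$ is studied in \cite{ws}.

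Our proof covers the full statement of \cite[Theorem~3.4]{mo} in one step. To estimate $f$ at a point $z$, we add to it a multiple of the signed power $m|m|^{1/q}$ of the function
\[
m(x):=\min\big\{d(x),\,\|x-z\|-d(z)\big\}
\]
and almost minimize the sum over a ball. Near $z$ the function $m$ equals $\|x-z\|-d(z)$, which produces the sharp constant. Far from $z$ it is nonnegative and large enough to absorb the negative lower estimate of $f$. Since $|m|\le d$ everywhere, the added term is too flat to cancel a subgradient obeying \eqref{sub}.

The general scheme of scaling a subsolution and examining an interior minimum is that of the comparison principle for eikonal equations. See Ishii \cite{i}, and \cite[Theorem~4.2]{lsz} for a version based on Ekeland's principle. Combining that principle with the subdifferential sum rule is standard and is done in \cite{dmn,di,mo}. The contribution here is the barrier, which replaces both inductions. For the easy implication we follow the computation in \cite{dmn,mo}.

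Section~2 states the two standard facts that we use. Section~3 contains the theorem, its proof, and an example on sharpness. Section~4 comments on the scope of the argument.

Throughout, $X$ is a Banach space with dual $X^*$, the set $\B(x,r)$ is the closed ball with center $x$ and radius $r$, and $d(x;\Omega)$ is the distance from $x$ to $\Omega$, with $d(x;\emptyset)=\infty$. A function is l.s.c.\ {\em around} a point if it is l.s.c.\ on a neighborhood of that point. If $h$ is Lipschitzian around $y$, then $\lip h(y)$ denotes the infimum of its Lipschitz constants on neighborhoods of $y$.

\section{Tools of Generalized Differentiation}

Let $f\colon X\to(-\infty,\infty]$ be finite at $x$. Its {\em regular subdifferential} $\widehat\partial f(x)$ consists of all $x^*\in X^*$ with
\[
\liminf_{u\to x}\frac{f(u)-f(x)-\la x^*,u-x\ra}{\|u-x\|}\ge0 .
\]
Its {\em basic subdifferential} $\partial f(x)$ consists of the weak$^*$ limits of sequences $x_k^*\in\widehat\partial f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. We put $\partial f(x):=\emptyset$ if $f(x)=\infty$. Adding a continuous linear functional to $f$ translates $\partial f$ by that functional, and this is the only property of $\partial f$ that we use in general Banach spaces. The space $X$ is {\em Asplund} if all its separable subspaces have separable duals.

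We need the following two textbook facts.

\medskip\noindent{\bf (A) Ekeland's principle} \cite[Theorem~2.26]{m}. {\em Let $g$ be l.s.c.\ and bounded below on a closed set $B\subset X$, let $z\in B$ with $g(z)<\infty$, and let $\ve>0$. Then there is $y\in B$ with $g(y)\le g(z)$ that minimizes $g+\ve\|\cdot-y\|$ over $B$.}

\medskip\noindent{\bf (B) Fermat rule for Lipschitzian perturbations.} {\em Let $X$ be Asplund, let $f$ be l.s.c.\ around $y\in\dom f$, and let $h$ be Lipschitzian around $y$. If $y$ is a local minimizer of $f+h$, then some $y^*\in\partial f(y)$ satisfies $\|y^*\|\le\lip h(y)$.}

\medskip
Fact (B) is the inclusion $0\in\partial(f+h)(y)\subset\partial f(y)+\partial h(y)$ together with the norm bound on subgradients of a Lipschitzian function; see \cite[Proposition~1.114, Theorem~2.33, Corollary~1.81]{m}.

\section{Growth Characterization of $q$-Subregularity}

We begin with the regularity notion in the form used in \cite{mo}.

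\begin{Definition}[\bf metric $q$-subregularity]
Let $q>0$. A mapping $F\colon X\rightrightarrows Y$ between Banach spaces is {\sc $q$-subregular} at $(\ox,\oy)\in\gph F$ with modulus $\tilde\kappa>0$ if
\begin{equation}\label{def}
d\big(x;F^{-1}(\oy)\big)\le\tilde\kappa\,d\big(\oy;F(x)\big)^q\quad\mbox{for all }x\mbox{ near }\ox .
\end{equation}
\end{Definition}

Given $\ox^*\in\partial f(\ox)$, we write
\[
S:=(\partial f)^{-1}(\ox^*),\qquad d(x):=d(x;S),\qquad \Phi(t):=\frac{q}{1+q}\,t\,|t|^{1/q}\quad(t\in\R).
\]
The function $\Phi$ is odd, strictly increasing, and $C^1$-smooth, with $\Phi'(t)=|t|^{1/q}$.

The next theorem contains \cite[Theorem~3.4]{mo}. There, condition \eqref{cvx} is imposed on a ball of prescribed radius, and the second implication is obtained for $\alpha<q/\kappa$.

\begin{Theorem}[\bf $q$-subregularity of the subdifferential and growth]\label{main}
Let $X$ be a Banach space, let $f\colon X\to(-\infty,\infty]$ be l.s.c.\ around $\ox\in\dom f$, let $\ox^*\in\partial f(\ox)$, and let $q>0$. Consider the assertions:

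{\bf (i)} $\partial f$ is $q$-subregular at $(\ox,\ox^*)$ with a modulus $\tilde\kappa$, and for $\kappa:=q\tilde\kappa^{1/q}$ there are $\gamma>0$ and $r\in(0,q/\kappa)$ such that
\begin{equation}\label{low}
f(x)\ge f(\ox)+\la\ox^*,x-\ox\ra-r\,\Phi\big(d(x)\big)\quad\mbox{for all }x\in\B(\ox,\gamma).
\end{equation}

{\bf (ii)} There are $\alpha,\eta>0$ such that
\begin{equation}\label{grow}
f(x)\ge f(\ox)+\la\ox^*,x-\ox\ra+\alpha\,\Phi\big(d(x)\big)\quad\mbox{for all }x\in\B(\ox,\eta).
\end{equation}
Implication {\bf(ii)}$\Longrightarrow${\bf(i)} holds, with $\tilde\kappa=\big[\frac{1+q}{q(\alpha-\beta)}\big]^q$, if there is $\beta\in(0,\alpha)$ such that
\begin{equation}\label{cvx}
f(u)\ge f(x)+\la x^*,u-x\ra-\beta\,\Phi\big(d(x)\big)
\end{equation}
for all $(u,\ox^*),(x,x^*)\in\gph\partial f$ in some neighborhood of $(\ox,\ox^*)$.

If $X$ is Asplund, then {\bf(i)}$\Longrightarrow${\bf(ii)} holds for every $\alpha\in(0,q/\kappa]$. More precisely, let $\gamma$ in \eqref{low} be so small that $f$ is l.s.c.\ on $\B(\ox,\gamma)$ and the subregularity estimate holds on this ball. Then one can take any positive
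\begin{equation}\label{rad}
\eta<\frac{\gamma}{2}\Big(1-\Big(\frac{r\kappa}{q}\Big)^{\frac{q}{1+q}}\Big).
\end{equation}
\end{Theorem}

\noindent{\bf Proof.} Passing to the function $f(\ox+\cdot)-f(\ox)-\la\ox^*,\cdot\ra$, we may assume that $\ox=0$, $\ox^*=0$, and $f(0)=0$. Then $0\in S$, so $d(x)\le\|x\|$. Moreover, $q$-subregularity with modulus $\tilde\kappa$ is exactly \eqref{sub} with $c=\tilde\kappa^{-1/q}=q/\kappa$.

\medskip
{\bf(ii)}$\Longrightarrow${\bf(i)}. Since \eqref{grow} gives \eqref{low} with $\gamma=\eta$ for every $r>0$, it suffices to verify \eqref{sub} with $c:=q(\alpha-\beta)/(1+q)$. Choose $\rho\in(0,\eta]$ so that \eqref{cvx} applies whenever $\|u\|,\|x\|,\|x^*\|\le\rho$. Using it with $(0,u,0)$ in place of $(u,x,x^*)$ shows that $f(u)\le0$ for $u\in S\cap\B(0,\rho)$.

Let $\|x\|\le\rho/2$ and $c\|x\|^{1/q}\le\rho$, and let $x^*\in\partial f(x)$. If $\|x^*\|>\rho$ or $d(x)=0$, then the inequality in \eqref{sub} is clear. Otherwise, for every $u\in S\cap\B(0,\rho)$ we get from \eqref{cvx} and \eqref{grow} that
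\[
\|x^*\|\,\|x-u\|\ge f(x)-f(u)-\beta\Phi\big(d(x)\big)\ge(\alpha-\beta)\Phi\big(d(x)\big)=c\,d(x)^{1+1/q}.
\]
Points outside $\B(0,\rho)$ are farther from $x$ than $0\in S$ is, so the infimum of $\|x-u\|$ over these $u$ equals $d(x)$. Taking this infimum and dividing by $d(x)$ gives \eqref{sub}.

\medskip
{\bf(i)}$\Longrightarrow${\bf(ii)}. Put $c:=q/\kappa$. After decreasing $\gamma$ if necessary, $f$ is l.s.c.\ on $B:=\B(0,\gamma)$ and both \eqref{sub} and \eqref{low} hold on $B$. Let $\|z\|\le\eta$ with $\eta$ as in \eqref{rad}, so that $r\Phi(\gamma)<c\Phi(\gamma-2\|z\|)$. Suppose, contrary to the claim, that $f(z)<c\Phi(d(z))$. Fix $a\in(r,c)$ so close to $c$ that
\begin{equation}\label{a}
f(z)<a\Phi\big(d(z)\big)\quad\mbox{and}\quad r\Phi(\gamma)<a\Phi(\gamma-2\|z\|),
\end{equation}
and define
\[
m(x):=\min\big\{d(x),\,\|x-z\|-d(z)\big\},\qquad g(x):=f(x)+a\Phi\big(m(x)\big).
\]
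The function $m$ is $1$-Lipschitzian, $m(z)=-d(z)$, and $|m|\le d$ because $d(z)\le\|x-z\|+d(x)$. Hence $g(z)<0$, and \eqref{low} gives
\begin{equation}\label{g}
g(x)\ge-(r+a)\Phi\big(d(x)\big)\ge-(r+a)\Phi(\gamma)\quad\mbox{for all }x\in B.
\end{equation}
Define $\delta>0$ by $(r+a)\Phi(\delta)=-g(z)$, and take $0<\ve<(c-a)\delta^{1/q}$. By (A), some $y\in B$ with $g(y)\le g(z)<0$ minimizes $g+\ve\|\cdot-y\|$ over $B$. By \eqref{g} we have $d(y)\ge\delta$.

The point $y$ is interior to $B$. Indeed, $m(y)\ne d(y)$, since otherwise $g(y)\ge(a-r)\Phi(d(y))\ge0$. So if $\|y\|=\gamma$, then $m(y)=\|y-z\|-d(z)\ge\gamma-2\|z\|$, and \eqref{low} and \eqref{a} give $g(y)\ge a\Phi(\gamma-2\|z\|)-r\Phi(\gamma)>0$, which is false.

Thus $y$ is a local minimizer of $f+h$, where $h:=a\,\Phi\circ m+\ve\|\cdot-y\|$. As $\Phi$ is $C^1$-smooth and $m$ is $1$-Lipschitzian, $\lip h(y)\le a|m(y)|^{1/q}+\ve$. Now (B) and \eqref{sub} provide $y^*\in\partial f(y)$ with
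\[
c\,d(y)^{1/q}\le\|y^*\|\le a\,|m(y)|^{1/q}+\ve\le a\,d(y)^{1/q}+\ve .
\]
Therefore $\ve\ge(c-a)\delta^{1/q}$, contrary to the choice of $\ve$. This proves \eqref{grow} for $\alpha=c$, and hence for every smaller $\alpha>0$. \hfill$\triangle$

\medskip
When $X$ is finite-dimensional, one can take for $y$ a minimizer of $g$ over $B$ and drop $\ve$ and $\delta$ altogether.

The following example shows that the bounds on $\alpha$ and $r$ cannot be relaxed, and that the radius $\eta$ has to depend on $r$.

\begin{Example}[\bf sharpness of the constants]{\rm
Fix $q,c,\gamma>0$ and $r\in(0,c]$, and define $f\colon\R\to\R$ by
\[
f(x):=\min\big\{c\,\Phi(|x|),\;(c-r)\Phi(\gamma)-c\,\Phi(|x|)\big\}.
\]
Take $\ox=\ox^*=0$. Every $x^*\in\partial f(x)$ satisfies $|x^*|=c|x|^{1/q}$. Thus $S=\{0\}$, and $\partial f$ is $q$-subregular with $q/\kappa=c$. Estimate \eqref{low} holds on $[-\gamma,\gamma]$.

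If $r<c$, then $f(x)=c\Phi(|x|)$ exactly when $|x|\le t:=\gamma\big(\frac{c-r}{2c}\big)^{q/(1+q)}$, and $f(x)<c\Phi(|x|)$ otherwise. So \eqref{grow} fails for every $\alpha>c$, while for $\alpha=c$ the largest admissible radius is $t$, which tends to zero as $r\uparrow c$. If $r=c$, then $f=-c\Phi(|\cdot|)$ and (ii) fails for all $\alpha,\eta>0$.}
\end{Example}

\section{Concluding Remarks}

The proof of (i)$\Longrightarrow$(ii) uses the set $S$ only through the inclusion $\ox\in S$. Taking $S=\{\ox\}$ therefore gives the corresponding implication for strong $q$-subregularity.

Homogeneity of $\Phi$ is used only to write the radius in the form \eqref{rad}. Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and positive on $(0,\infty)$. Replace $t^{1/q}$ by $\omega(t)$ in \eqref{sub}, and put $\Phi(t):=\int_0^t\omega(|s|)\,ds$. For $0\le r<c$, the same lines then yield \eqref{grow} with $\alpha=c$ at every $x$ such that $r\Phi(\gamma)<c\Phi(\gamma-2\|x-\ox\|)$. For $r=0$, that is, at local minimizers, sharp estimates of this kind belong to the theory developed in \cite{cm,ac}, and we claim no novelty for them. The barrier treats $r=0$ and $r>0$ in the same way, working directly in the given norm.

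\end{document}
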